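\documentclass[pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cmin}{C_{\min}}
\newcommand{\past}{\overleftarrow{x}}
\newcommand{\Past}{\overleftarrow{X}}
\newcommand{\Future}{\overrightarrow{X}}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Occam's Quantum Edge:\\
Minimal Synchronization of Gaussian Processes\\
over a Quantum Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
How many qubits must the observer of a stochastic process send so that a
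partner can generate its future? The q-machine of Mahoney, Aghamohammadi, and
Crutchfield gives an upper bound, whose minimality they left open. We prove
that it is minimal for every real, discrete-time, stationary, purely
nondeterministic Gaussian process with finite excess entropy. Competing
protocols may use mixed states, infinite-dimensional memories, joint coding of
many copies, and vanishing error, but no preshared randomness or entanglement.
The cost is an explicit function of the canonical correlations between past and
future. When it is finite, every exact protocol that attains it uses the
q-machine's states, up to an isometry. We also treat bounded nonlinear scalar
maps with additive Gaussian noise, assuming that the stationary density of the
map's value converges in $L^1$ as the noise vanishes. In that limit the
q-machine is again optimal, and its cost exceeds the excess entropy by exactly
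$\log(e/2)$. The proofs rest on a sharp bound on the entanglement that a weak
measurement destroys.
\end{abstract}

\maketitle

A bead held in an optical trap jitters about the focus. The voltage across a
warm capacitor wanders about zero. Both are Gaussian processes, and in both the
present says something, though not much, about what comes next. Yet an exact
classical predictor of either must store a real number, and so infinitely many
bits. How much of that memory is needed merely to continue the process with the
right statistics?

The question is best posed as one of communication. Alice has watched the past
and wants Bob to produce a correctly distributed future. If she may send him
qubits, how few will do? Does it help to handle many independent copies at
once? And does the cheapest message have a definite form, one that deserves to
be called the quantum state of the process?

Gu, Wiesner, Rieper, and Vedral showed that nonorthogonal states can store a
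process more cheaply than its minimal classical predictor \cite{Gu}. Mahoney,
Aghamohammadi, and Crutchfield recast this as synchronization and extended the
encoding over long futures, arriving at the \emph{q-machine} \cite{MAC}. They
closed with three problems: whether it is minimal among all quantum models,
whether there are canonical ``quantum causal states'', and what the gap between
its cost and the excess entropy means.

The first has no universal yes, since adding phases lowers the cost of some
processes \cite{Liu}. For a single copy the q-machine is known to be optimal
when there are two causal states, and in some examples assembled from that case
\cite{Suen,Sundar}. Synchronization, however, concerns many copies. Its optimal
rate is a regularized entanglement of purification \cite{Terhal,Hayashi}, a
quantity that goes back to the compression of mixed-state ensembles
\cite{Barnum}. Entanglement of purification is not additive in general
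\cite{Krohn}, and Ref.~\cite{Negari} leaves its additivity as a conjecture even
for two classical bits. So single-copy optimality does not settle the matter.

Here we solve all three problems for real, stationary, purely nondeterministic
Gaussian processes with finite excess entropy. Without preshared resources, no
protocol beats the q-machine on any number of copies. When its cost is finite,
no exact protocol with different states ties it. Its gap above the excess
entropy is therefore a property of the process, and we give it in closed form.
The same method determines the limiting optimal cost of finely quantized
Gaussian processes and of a class of nonlinear maps with weak noise.

\paragraph*{Classical Gaussian Processes}
Let $(X_t)_{t\in\mathbb Z}$ be a stationary process with past
$\Past=(X_t)_{t<0}$ and future $\Future=(X_t)_{t\ge0}$. Its \emph{excess
entropy} is $\EE=\I[\Past:\Future]$. Pasts that give the same conditional law
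to the future form a \emph{causal state}, and the entropy of the causal state is
the \emph{statistical complexity} $C_\mu$ \cite{Crut}. Logarithms are natural,
and $\Ex$ denotes expectation.

Call a real, centered, stationary Gaussian process \emph{regular} if it is
purely nondeterministic and $\EE<\infty$. Then
$X_t=\sum_{k\ge0}h_k\xi_{t-k}$, where $h_0>0$ and the innovations $\xi_t$ are
independent standard normals. Recode the future invertibly as $(Y_t)_{t\ge0}$
by solving $X_t=\sum_{k=0}^{t}h_kY_{t-k}$. This gives
\begin{align*}
Y_t=\mu_t+\xi_t ,
\end{align*}
with $\mu_t$ linear in the past. The sequence $\mu$ is the causal state. Let
$\Gamma$ be its covariance matrix and $\Gamma_L$ the leading $L\times L$ block.
Since $\EE\ge\frac12\log\det(1+\Gamma_L)\ge\frac12\log(1+\tr\Gamma_L)$, the
matrix $\Gamma$ has finite trace, and $\mu\in\ell^2$ almost surely.

Let $u_j$ be orthonormal eigenvectors of $\Gamma$ for its positive eigenvalues
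$s_j$, and set
\begin{align}
A_j=\sum_t u_{jt}\mu_t ,\qquad B_j=\sum_t u_{jt}Y_t .
\label{eq:pairs}
\end{align}
Each $A_j$ is a function of the past, with variance $s_j$. Each $B_j$ is a
function of the future, equal to $A_j$ plus an independent standard normal.
Different pairs are independent. Their correlations
$r_j=\sqrt{s_j/(1+s_j)}$ are the \emph{canonical correlations} of past and
future \cite{Jewell}. With $\nu_j=(1-r_j^2)^{-1/2}$ we have
\begin{align*}
\EE=\sum_j\log\nu_j .
\end{align*}

Unless the process is white noise, $C_\mu$ is infinite. A classical generator
may use a randomized memory in place of the causal state. That memory must still
make past and future conditionally independent, so its entropy is at least
Wyner's common information \cite{Wyner}. For Gaussian pairs this gives the
lower bound \cite{Xu,Satpathy}
\begin{align}
C_{\rm cl}=\sum_j\artanh r_j .
\label{eq:wyner}
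\end{align}

\section*{Results}

\subsection{Quantum Synchronization Protocols}

Suppose Alice observes $N$ independent copies of a process. A \emph{protocol}
consists of density operators $\rho_{\past}$ on a separable Hilbert space,
depending measurably on the $N$ pasts, and a measurement (POVM) whose outcome is
a list of $N$ futures. Alice sends $\rho_{\past}$ and Bob measures it. They
share no other randomness or entanglement.

The \emph{cost} is the von Neumann entropy $S(\sigma)$ of the average state
$\sigma=\Ex\,\rho_{\Past}$. A message of $m$ qubits costs at most $m\log2$. The
\emph{error} is the total variation distance between the law of (pasts, Bob's
output) and the true law of (pasts, futures). A protocol is \emph{exact} if its
error is zero. Define
\begin{align*}
\Cmin=\inf\ \liminf_{N\to\infty}\frac{S(\sigma_N)}{N},
\end{align*}
where the infimum runs over sequences of protocols whose errors tend to zero.

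This covers memory as well as communication. Given a stationary quantum hidden
Markov model of the process, let $\rho_{\past}$ be its memory conditioned on the
past (the martingale limit over finite pasts), and let Bob run the model. The
result is an exact protocol whose cost is the model's memory entropy.

The q-machine encodes each causal state in the square roots of the probabilities
of its futures. With the whole future as horizon, its pure signal states have
overlaps
\begin{align}
\braket{\eta_{\past}|\eta_{\past'}}
=\int\sqrt{d\Pr(\Future|\past)\,d\Pr(\Future|\past')} ;
\label{eq:overlap}
\end{align}
see Refs.~\cite{MAC,Yang}. We take Eq.~(\ref{eq:overlap}) as the definition for
real-valued processes and write $C_q$ for the cost of one copy. The q-machine is
exact, so $\Cmin\le C_q$, and Schumacher compression \cite{Schu} converts $C_q$
into a rate of qubits. It can also be run as a hidden Markov model: by
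Eq.~(\ref{eq:overlap}), the map sending $\ket{\eta_{\past}}$ to the wave
function $x\mapsto\sqrt{\Pr(x|\past)}\ket{\eta_{\past x}}$ is an isometry.

For a regular Gaussian process the overlap is $\exp(-\|\mu-\mu'\|^2/8)$. The
signal states are therefore coherent states of independent oscillators, the
$j$th having wave function $(2\pi)^{-1/4}e^{-(y-A_j)^2/4}$. After averaging over
the past, that oscillator is in a Gaussian state with position variance
$1+s_j=\nu_j^2$, momentum variance $1/4$, and no covariance between them. Its
spectrum is geometric with mean $(\nu_j-1)/2$. Hence
\begin{align}
C_q=\sum_j\gamma(r_j),\qquad
\gamma(r)=\frac{\nu+1}{2}\log\frac{\nu+1}{2}-\frac{\nu-1}{2}\log\frac{\nu-1}{2},
\qquad \nu=\frac{1}{\sqrt{1-r^2}} .
\label{eq:Cq}
\end{align}

\subsection{Example Processes}

\subsubsection{Autoregressive and Moving-Average Processes}

The trapped bead, sampled at equal intervals, obeys $X_t=rX_{t-1}+\xi_t$ with
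$0<r<1$. Its only canonical correlation is $r$. At $r=3/5$, for instance, the
excess entropy is $0.32$ bits, the q-machine costs $0.57$ qubits, and every
classical generator needs at least $1$ bit.

The moving average $X_t=\xi_t+r\xi_{t-1}$ has infinite Markov order. Here
$\mu_t=-(-r)^{t+1}\xi_{-1}$, so $\Gamma$ has the single positive eigenvalue
$r^2/(1-r^2)$. The only canonical correlation is again $r$, and all three
numbers are unchanged.

\subsubsection{Echo Processes}

A weak canonical correlation $r$ contributes about $r^2/2$ to $\EE$, about
$(r^2/2)\log(1/r)$ to $C_q$, and about $r$ to $C_{\rm cl}$. So, for a regular
process,
\begin{align}
C_q<\infty\iff\sum_j r_j^2\log(1/r_j)<\infty ,
\qquad
C_{\rm cl}<\infty\iff\sum_j r_j<\infty .
\label{eq:finite}
\end{align}
To separate these conditions, take the spectral density
$1+2\sum_{k\ge1}\epsilon_k\cos(n_k\theta)$, with distinct lags $n_k$ and
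positive amplitudes satisfying $\sum_k\epsilon_k\le1/4$. The covariance between
past and future is $H=\sum_k\epsilon_kJ_{n_k}$, where $J_n$ reverses the first
$n$ coordinates and annihilates the rest. The density lies in $[1/2,3/2]$, so
the $r_j$, in decreasing order, are within a factor of two of the singular
values of $H$. Moreover $\tr H^2=\sum_kn_k\epsilon_k^2$, and the largest $n_k$
singular values sum to at least $\tr(HJ_{n_k})=n_k\epsilon_k$.

First let $n_k=16^k$ and $\epsilon_k=8^{-k}$. Then $n_k\epsilon_k\to\infty$, so
$\sum_jr_j=\infty$. But the Schatten $3/2$-norm of $H$ is at most
$\sum_k2^{-k/3}$, so $\sum_jr_j^{3/2}<\infty$. This process has finite $C_q$,
while every classical generator has infinite entropy.

Next let $n_k=2^{k^3}$ and $\epsilon_k=1/(8k\sqrt{n_k})$. Then
$\sum_jr_j^2<\infty$, so $\EE$ is finite and $jr_j^2$ is bounded. If $C_q$ were
finite, we would have $\sum_jr_j^2\log(j+1)<\infty$. The Cauchy--Schwarz
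inequality would then give
$\sum_{j\le n_k}r_j=O(\sqrt{n_k}\,k^{-3/2})$, contradicting
$n_k\epsilon_k=\sqrt{n_k}/(8k)$. This process has finite $\EE$ and infinite
$C_q$. Could a cleverer encoding rescue it?

\subsection{The q-Machine Is Minimal}

It could not. Our main result shows that Eq.~(\ref{eq:Cq}) is the true cost.

\begin{theorem}
\label{thm:min}
Consider a regular Gaussian process. For every $C<\sum_j\gamma(r_j)$ there is a
$\delta>0$ such that, for all $N\ge1$, every $N$-copy protocol with error at
most $\delta$ costs at least $NC$. In particular, every exact $N$-copy protocol
costs at least $NC_q$, and
\begin{align*}
\Cmin=C_q=\sum_j\gamma(r_j),
\end{align*}
whether the sum is finite or infinite.
\end{theorem}

Thus Eq.~(\ref{eq:finite}) says exactly which regular Gaussian processes have a
quantum model of finite entropy. The theorem does not depend on reading real
numbers with infinite precision.

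\begin{corollary}
\label{cor:quant}
Observe a regular Gaussian process through finite measurable partitions of
$\mathbb R$ that successively refine one another and generate the Borel sets.
For the resulting finite-alphabet processes, $\Cmin$ is at most
$\sum_j\gamma(r_j)$ and converges to it.
\end{corollary}

Garner \emph{et al.} showed that quantum memory can stay bounded as a
continuous random walk is resolved ever more finely \cite{Garner}. In the
Gaussian setting, Corollary~\ref{cor:quant} identifies the best possible limit.

\subsection{Quantum Causal States}

A minimal model need not be a canonical one. Here it is.

\begin{theorem}
\label{thm:unique}
Consider a regular Gaussian process with $C_q<\infty$. If an exact $N$-copy
protocol costs $NC_q$, there is an isometry $W$ such that, almost surely,
\begin{align*}
\rho_{\past}=W\ket{\eta_{\past}}\!\bra{\eta_{\past}}W^\dagger ,
\end{align*}
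where $\ket{\eta_{\past}}$ is the product of the $N$ q-machine states.
\end{theorem}

Nothing in the definition of a protocol mentions pure states, Gaussian states,
or oscillators. The proof derives the canonical commutation relations from
minimality and the classical statistics. For these processes, then, the quantum
causal states sought in Ref.~\cite{MAC} exist, and they are coherent states.

\subsection{The Remaining Gap}

For a regular Gaussian process, Theorem~\ref{thm:min} gives
\begin{align*}
\Cmin-\EE=\sum_j\big[\gamma(r_j)-\log\nu_j\big].
\end{align*}
The derivative of $\gamma-\log\nu$ with respect to $\nu$ is
$\artanh(1/\nu)-1/\nu>0$. So each term increases with $r_j$, from $0$ to the
limit $\log(e/2)$, about $0.44$ qubits. Also, the $j$th oscillator has purity
$1/\nu_j$, whence $\EE=-\log\tr\sigma^2$. The gap is the difference between the
von Neumann and collision entropies of the optimal memory.

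The limiting constant survives nonlinearity.

\begin{theorem}
\label{thm:maps}
Let $T:\mathbb R\to\mathbb R$ be bounded and measurable. For small $\kappa>0$,
consider a stationary process with $X_t=T(X_{t-1})+\kappa\xi_t$, where $\xi_t$
is standard normal and independent of $(X_s)_{s<t}$. Suppose that $T(X_t)$ has a
density, and that this density converges in $L^1$ as $\kappa\to0$. Then
\begin{align*}
\lim_{\kappa\to0}(\Cmin-\EE)=\lim_{\kappa\to0}(C_q-\EE)=\log(e/2).
\end{align*}
\end{theorem}

The chaotic map $T(x)=2x\bmod1$ and the rotation $T(x)=(x+\theta)\bmod1$ both
qualify, since $T(X_t)$ is uniform for every $\kappa$. Their dynamics differ
greatly, yet they pay the same premium over the excess entropy.

\section*{Methods}

We purify a protocol and let Alice and Bob read their variables gradually
through Gaussian noise. At each instant the remaining covariance forces a
minimum loss of entanglement. These losses add up to $\gamma(r)$, which must
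therefore have been present at the start.

Gradual Gaussian observation is Eldan's stochastic localization \cite{Eldan},
and it underlies the relation between information and estimation error
\cite{GSV}. The second derivative of quantum entropy plays a similar role in the
work of K\"onig and Smith \cite{KS}. The step that makes the argument sharp here
is Lemma~\ref{lem:local}.

\paragraph*{Purifying a Protocol}
A \emph{realization} of a joint law is a unit vector $\Psi$ in a tensor product
of Alice's and Bob's Hilbert spaces, together with commuting self-adjoint
operators on each side that have that joint law in $\Psi$. We use the same
letter for a variable and its operator. Write $S(\Psi)$ for the entropy of
either reduced state.

A protocol yields a realization, with $S(\Psi)=S(\sigma)$, of any real functions
of Alice's pasts and of Bob's output. To see this, let $\Psi$ be the standard
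purification of $\sigma$. For a set $\Omega$ of pasts we have
$0\le\Ex[1_\Omega\rho_{\Past}]\le\sigma$. Hence the transposes of
$\sigma^{-1/2}\Ex[1_\Omega\rho_{\Past}]\sigma^{-1/2}$ form a POVM on Alice's
half that prepares the given ensemble on Bob's half. Naimark's theorem makes
both parties' measurements projective, by local isometries.

\paragraph*{Weak Measurement}
Let $\Psi$ realize a pair $(A,B)$ that is finite-valued or Gaussian, with
$S(\Psi)<\infty$. In a measurement of \emph{strength} $t$, Alice uses the Kraus
operators $(2\pi t)^{-1/4}e^{-(u-tA)^2/4t}$, $u\in\mathbb R$, and Bob does the
same with $B$. The outcomes are distributed as
\begin{align}
U_t=tA+\sqrt t\,\zeta,\qquad V_t=tB+\sqrt t\,\zeta',
\label{eq:UV}
\end{align}
with $\zeta,\zeta'$ independent standard normals. The state becomes
\begin{align*}
\Psi_t\propto e^{U_tA/2-tA^2/4}\otimes e^{V_tB/2-tB^2/4}\,\Psi ,
\end{align*}
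which realizes the conditional law of $(A,B)$ given $(U_t,V_t)$. Strengths and
outcomes add when such measurements are repeated.

Let Alice measure first. Bob's conditional reduced states $\sigma^B_U$ average
to his original one, $\sigma^B$. When Bob then measures, Alice's conditional
states $\sigma^A_{U,V}$ average to $\sigma^A_U$. Therefore, with $D$ the quantum
relative entropy,
\begin{align}
S(\Psi)-\Ex S(\Psi_t)
&=\Ex D(\sigma^B_U\|\sigma^B)+\Ex D(\sigma^A_{U,V}\|\sigma^A_U)
\label{eq:loss}\\
&\ge\I[U_t:B]+\I[V_t:A\,|\,U_t].
\label{eq:holevo}
\end{align}
The inequality is data processing. The same reasoning shows that a local
projective measurement cannot increase the mean of $S$.

Take a Schmidt decomposition $\Psi=\sum_k\sqrt{p_k}\,e_k\otimes f_k$ with all
$p_k>0$. Subtract the means from $A$ and $B$, which only shifts the outcomes,
and put
\begin{align*}
F_{kl}=\langle e_k,Ae_l\rangle,\qquad
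G_{kl}=\overline{\langle f_k,Bf_l\rangle},\qquad
m_{kl}=\frac{p_k+p_l}{2},\qquad
c_{kl}=\frac{\sqrt{p_kp_l}}{m_{kl}} .
\end{align*}
Define $\phi$ on $[0,1]$ by $\phi(0)=0$, $\phi(1)=1$, and
\begin{align*}
\phi(\sech w)=\frac{w}{\sinh w\cosh w},\qquad w>0 .
\end{align*}

\begin{lemma}
\label{lem:rate}
The initial rate of entanglement loss satisfies
\begin{align*}
\liminf_{t\downarrow0}\frac{S(\Psi)-\Ex S(\Psi_t)}{t}\ \ge\ \mathcal R
:=\frac12\sum_{k,l}m_{kl}\,\phi(c_{kl})\big(|F_{kl}|^2+|G_{kl}|^2\big).
\end{align*}
\end{lemma}

\begin{proof}
Write $(U_t,V_t)=\sqrt t\,(u,v)$. As $t\to0$ the density of $(u,v)$ converges
pointwise to the standard normal density. For fixed $(u,v)$ we have, in norm,
\begin{align*}
\Psi_t=\Psi+\tfrac12\sqrt t\,(uA+vB)\Psi+O(t).
\end{align*}
After Alice's measurement alone the same holds without the term in $v$. Taking
partial traces gives
\begin{align*}
\langle f_l,(\sigma^B_U-\sigma^B)f_k\rangle&=\sqrt t\,u\sqrt{p_kp_l}\,F_{kl}+O(t),\\
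\langle e_k,(\sigma^A_{U,V}-\sigma^A_U)e_l\rangle&=\sqrt t\,v\sqrt{p_kp_l}\,G_{kl}+O(t),
\end{align*}
and $\sigma^A_U\to\sigma^A$.

Extend $D$ to positive matrices by
$D(P\|Q)=\tr(P\log P-P\log Q-P+Q)\ge0$. Compressing both arguments to the span
of the first $n$ Schmidt vectors cannot increase $D$: pinch, then drop the
nonnegative contribution of the other block. On that span, if
$Q_t\to\operatorname{diag}(p_1,\dots,p_n)$ and $\Delta_t\to\Delta$, Taylor's
theorem gives
\begin{align*}
\frac1t\,D(Q_t+\sqrt t\,\Delta_t\|Q_t)\ \longrightarrow\
\frac12\sum_{k,l\le n}|\Delta_{kl}|^2\,\frac{\log p_k-\log p_l}{p_k-p_l},
\end{align*}
where the quotient means $1/p_k$ if $p_k=p_l$. Setting $p_k/p_l=e^{2w}$ shows
that
\begin{align*}
p_kp_l\,\frac{\log p_k-\log p_l}{p_k-p_l}=m_{kl}\,\phi(c_{kl}).
\end{align*}
Apply Fatou's lemma to the integral over $(u,v)$ in Eq.~(\ref{eq:loss}), and
then let $n$ increase.
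\end{proof}

\paragraph*{A Sharp Covariance Bound}
The function $\phi$ is strictly convex and increasing. Indeed, at $c=\sech w$,
\begin{align*}
\phi'(c)=\frac{w\cosh2w-\sinh w\cosh w}{\sinh^3w}
=\frac{1}{\sinh^3w}\int_0^w\frac{4z}{3\sinh z}\,d(\sinh^3z).
\end{align*}
This is a running average of a positive, strictly decreasing function. It
therefore decreases with $w$ and increases with $c$.

For $0<c<1$, write the tangent line to $\phi$ at $c$ as
$x\mapsto\alpha x-\beta$. Then $\alpha>0$, and $\beta>0$ by strict convexity and
$\phi(0)=0$. For a $2\times2$ covariance matrix $\Sigma$ define the linear
function
\begin{align*}
\ell_c(\Sigma)=\alpha\,\Sigma_{12}-\tfrac12\beta\,(\Sigma_{11}+\Sigma_{22}).
\end{align*}

\begin{lemma}
\label{lem:local}
If $\Sigma$ is the covariance matrix of $(A,B)$, then
$\mathcal R\ge\ell_c(\Sigma)$ for every $0<c<1$. Equality implies that:
\begin{enumerate}
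\item[(i)] $F_{kl}=0$ unless $c_{kl}=c$;
\item[(ii)] $F=G$;
\item[(iii)] each $Ae_l$ lies in the closed span of the $e_k$, and each $Bf_l$
lies in the closed span of the $f_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Schmidt decomposition and Bessel's inequality give
\begin{align}
\Cov(A,B)=\sum_{k,l}\sqrt{p_kp_l}\,F_{kl}\overline{G_{kl}},\qquad
\Var A=\sum_lp_l\|Ae_l\|^2\ge\sum_{k,l}m_{kl}|F_{kl}|^2,
\label{eq:moments}
\end{align}
and likewise for $\Var B$. With $\omega_{kl}=m_{kl}(|F_{kl}|^2+|G_{kl}|^2)$,
\begin{align*}
2\big[\mathcal R-\ell_c(\Sigma)\big]
={}&\sum_{k,l}\omega_{kl}\big[\phi(c_{kl})-\alpha c_{kl}+\beta\big]
+\alpha\sum_{k,l}\sqrt{p_kp_l}\,|F_{kl}-G_{kl}|^2\\
&+\beta\Big[\Var A+\Var B-\sum_{k,l}\omega_{kl}\Big].
\end{align*}
All three terms are nonnegative. Their vanishing gives (i), (ii), and (iii),
respectively.
\end{proof}

\paragraph*{Accumulating the Loss}
Choose a \emph{schedule}: times $0\le t_0<t_1<\infty$ and a continuous function
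$c_t\in(0,1)$ on $[t_0,t_1]$. For any square-integrable pair $(A,B)$, let
$\Sigma_t$ be the mean of its conditional covariance matrix given the
observations in Eq.~(\ref{eq:UV}). Define
\begin{align*}
\Lambda(A,B)=\I[U_{t_0}:B]+\I[V_{t_0}:A\,|\,U_{t_0}]
+\int_{t_0}^{t_1}\ell_{c_t}(\Sigma_t)\,dt .
\end{align*}
The information terms vanish if $t_0=0$. Note that $\Lambda$ depends only on the
classical law.

\begin{lemma}
\label{lem:total}
Let $\Psi$ realize a finite-valued pair $(A,B)$, with $S(\Psi)<\infty$.
Measuring $A$ and $B$ projectively lowers the mean entanglement entropy by at
least $\max\{0,\Lambda(A,B)\}$.
\end{lemma}

\begin{proof}
The function $s(t)=\Ex S(\Psi_t)$ is nonincreasing. Apply
Lemmas~\ref{lem:rate} and \ref{lem:local} to $\Psi_t$. Fatou's lemma and the
linearity of $\ell_{c_t}$ give $-s'(t)\ge\ell_{c_t}(\Sigma_t)$ wherever the
derivative exists. Since $s$ is monotone,
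$s(t_0)-s(t_1)\ge\int_{t_0}^{t_1}(-s')\,dt$. Adding Eq.~(\ref{eq:holevo}) at
time $t_0$ yields $s(0)-s(t_1)\ge\Lambda$.

The weak Kraus operators are scalars on each eigenspace of $A$ or $B$. So
measuring $\Psi_{t_1}$ projectively produces, overall, the same ensemble of
states as measuring $\Psi$ projectively. Its mean entropy is at most $s(t_1)$.
\end{proof}

To pass to continuous variables and allow errors we need some continuity. The
argument is of the kind used by Wu and Verd\'u \cite{WV}.

\begin{lemma}
\label{lem:lsc}
If $(A^{(n)},B^{(n)})\to(A,B)$ in $L^2$, then
$\liminf_n\Lambda(A^{(n)},B^{(n)})\ge\Lambda(A,B)$.
\end{lemma}

\begin{proof}
Write $\mmse(Z|O)=\Ex\Var(Z|O)$. Two facts are needed.
\begin{enumerate}
\item[(a)] $\sqrt{\mmse(Z|O)}$ is the distance from $Z$ to a subspace of $L^2$,
so it is $1$-Lipschitz in $Z$.
\item[(b)] For a fixed square-integrable law of $Z$, $\mmse(Z|O)$ is uniformly
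continuous in the law of $(Z,O)$, in total variation. By (a) we may truncate to
$|Z|\le M$. Estimators may then be taken in $[-M,M]$, and their mean squared
errors change by at most $4M^2$ times the distance.
\end{enumerate}
Normal laws with covariance $t\cdot1$ whose means differ by $t\Delta$ are within
total variation $\sqrt t\,|\Delta|$. So the law of $(A,B,U^{(n)}_t,V^{(n)}_t)$
converges in total variation to that of $(A,B,U_t,V_t)$. Applying (a) and (b) to
linear combinations of $A$ and $B$ gives $\Sigma^{(n)}_t\to\Sigma_t$. These
matrices are uniformly bounded, so the integrals converge.

The information terms equal $\I[U:B]+\I[V:A]-\I[U:V]$, all at time $t_0$. The
first two are lower semicontinuous under convergence in law. The last is
$\I[A:U]+\I[B:V]-\I[A,B:U,V]$. Each of these three is half the integral over
$[0,t_0]$ of the corresponding minimum mean squared error \cite{GSV}, and so
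converges by the preceding argument.
\end{proof}

\begin{proposition}
\label{prop:many}
Let $(A_j,B_j)$, $j\le k$, be independent square-integrable pairs. Give each a
schedule, with value $\Lambda_j$, and let $C<\sum_j\Lambda_j$. There are a
finite-valued measurable function $q$ and a $\delta>0$ with the following
property. Let $P$ be the law of $(q(A_j),q(B_j))_{j\le k}$, and let $P'$ be any
law on the same finite alphabet within total variation $\delta$ of $P$. For
every $N$, if $\Psi$ realizes a law on $N$ copies of that alphabet within total
variation $\delta$ of $P'^{\otimes N}$, then $S(\Psi)\ge NC$.
\end{proposition}

\begin{proof}
Fix $\eta>0$ with $C<\sum_j(\Lambda_j-\eta)$. By Lemma~\ref{lem:lsc}, a
sufficiently fine and wide rounding $q$ gives pair laws $P_j$ with
$\Lambda(P_j)>\Lambda_j-\eta$. On a finite alphabet, convergence in total
variation implies $L^2$ convergence under a coupling. So, by the same lemma,
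there is a $\delta_0>0$ such that $\Lambda>\Lambda_j-\eta$ for all laws within
$\delta_0$ of $P_j$.

We may assume $S(\Psi)<\infty$. Measure the $Nk$ pairs projectively, one at a
time and copy by copy. Consider pair $j$ of copy $i$. Its joint law with all
earlier outcomes is within $2\delta$ of
$P'^{\otimes(i-1)}\otimes P_1\otimes\dots\otimes P_j$. By the triangle
inequality, its conditional law given the earlier outcomes has mean distance at
most $4\delta$ from $P_j$. That distance is at most $\delta_0$ with probability
at least $1-4\delta/\delta_0$.

Before each step the conditional state is pure, so Lemma~\ref{lem:total}
applies to it. The mean entropy losses telescope, and the final entropy is
nonnegative. Hence, for $4\delta\le\delta_0$,
\begin{align*}
S(\Psi)\ge N\Big(1-\frac{4\delta}{\delta_0}\Big)\sum_j\max\{0,\Lambda_j-\eta\},
\end{align*}
which is at least $NC$ when $\delta$ is small.
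\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:min}}
Rescale a Gaussian pair of correlation $r\in(0,1)$ so that its inverse
covariance matrix has diagonal entries $1$ and off-diagonal entries $-r$.
Observation at strength $t$ adds $t$ to the diagonal. The conditional pair is
Gaussian, with correlation and common variance
\begin{align}
c_t=\frac{r}{1+t},\qquad v_t=\frac{1}{(1+t)(1-c_t^2)} .
\label{eq:flow}
\end{align}
Use this $c_t$ as the schedule, with $t_0=0$. Then
$\ell_{c_t}(\Sigma_t)=v_t(\alpha c_t-\beta)=v_t\phi(c_t)$.

At $c=\sech w$ we have $\nu=\coth w$, $d\gamma/d\nu=w$, and
$d\nu/dc=c(1-c^2)^{-3/2}$. It follows that
$\gamma'(c)=\phi(c)/[c(1-c^2)]$, and so
\begin{align}
v_t\,\phi(c_t)=-\frac{d}{dt}\gamma(c_t).
\label{eq:exact}
\end{align}
Thus $\Lambda=\gamma(r)-\gamma(c_{t_1})$, which tends to $\gamma(r)$ as
$t_1\to\infty$.

Given $C<\sum_j\gamma(r_j)$, take enough of the pairs in Eq.~(\ref{eq:pairs}),
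and $t_1$ large enough, that $\sum_{j\le k}\Lambda_j>C$. Apply
Proposition~\ref{prop:many}, with $P'=P$, to the purified protocol. Forming and
rounding the pairs are local operations that cannot increase the error. This
proves the lower bound, and the q-machine supplies the upper bound. \qed

The proof also shows that every realization of countably many independent
Gaussian pairs, with correlations $r_j\in(0,1)$, obeys
\begin{align}
S(\Psi)\ge\sum_j\gamma(r_j).
\label{eq:pairsbound}
\end{align}

\paragraph*{Proof of Corollary~\ref{cor:quant}}
For the upper bound, Alice sends the Gaussian q-machine's state averaged over
the pasts consistent with her record, and Bob quantizes his output. For the
lower bound, fix $C<\sum_j\gamma(r_j)$ and take $k$, $q$, and $\delta$ as in the
last proof. By martingale convergence, the finitely many variables $q(A_j)$ and
$q(B_j)$ can be guessed from the quantized past and future, respectively, with
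error probability tending to zero as the partitions are refined. Eventually the
law $P'$ of the guesses is within $\delta$ of $P$, and
Proposition~\ref{prop:many} gives $\Cmin\ge C$. \qed

\paragraph*{Proof of Theorem~\ref{thm:unique}}
Let $j$ index the pairs of all $N$ copies. The purified protocol realizes them
with $S(\Psi)=\sum_j\gamma(r_j)<\infty$.

\emph{Step 1: ladder operators.} Scale pair $j$ as in Eq.~(\ref{eq:flow}) and
measure it at strength $t$. Every resulting state realizes independent Gaussian
pairs, with only $r_j$ changed. By Eq.~(\ref{eq:pairsbound}),
\begin{align*}
S(\Psi)-\Ex S(\Psi_t)\le\gamma(r_j)-\gamma\big(r_j/(1+t)\big).
\end{align*}
Lemma~\ref{lem:rate} and Eq.~(\ref{eq:exact}) give
$\mathcal R\le\ell_{r_j}(\Sigma)$. So equality holds in Lemma~\ref{lem:local}.

Write $r_j=\sech w_j$ and $\lambda_j=e^{-2w_j}$, so that
$\nu_j=(1+\lambda_j)/(1-\lambda_j)$. For $p>0$, let $E_p$ be the eigenspace of
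Alice's reduced state with eigenvalue $p$. It is finite-dimensional, and zero if
$p$ is not an eigenvalue. Let $\mathcal D$ be the algebraic sum of these spaces.
By (i) and (iii), $A_j$ maps $E_p$ into
$E_{p/\lambda_j}\oplus E_{\lambda_jp}$. Rescale $A_j$ and $B_j$ by a common
factor so that each has variance $\nu_j$. On $\mathcal D$ we can then write
\begin{align*}
A_j=a_j+a_j^\dagger,\qquad a_jE_p\subset E_{p/\lambda_j},\qquad
a_j^\dagger E_p\subset E_{\lambda_jp}.
\end{align*}
By (ii) and (iii), $B_j$ acts on Bob's Schmidt vectors by the complex conjugate
matrix.

\emph{Step 2: one commutator.} Drop the index $j$. The positive operators
$K=a^\dagger a$ and $M=aa^\dagger$ preserve each $E_p$. For such operators put
$\langle O\rangle=\sum_pp\,\tr(O|_{E_p})$, and let $Q=\langle KM\rangle\ge0$.
Cyclicity of the trace between the finite-dimensional blocks gives
\begin{align*}
\langle K\rangle=\lambda\langle M\rangle,\qquad
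\langle a^{\dagger2}a^2\rangle=\lambda Q,\qquad
\langle a^2a^{\dagger2}\rangle=Q/\lambda .
\end{align*}
All the sums involved have nonnegative terms. Since
$\langle K+M\rangle=\Ex A^2=\nu$, the first identity gives
$\langle M-K\rangle=1$.

Now $A^2=a^2+(K+M)+a^{\dagger2}$, and the three parts send $E_p$ to orthogonal
spaces. Computing moments as in Eq.~(\ref{eq:moments}), we find
\begin{align*}
\Ex A^4&=\langle(K+M)^2\rangle+(\lambda+\lambda^{-1})Q,\\
\Ex A^2B^2&=\langle(K+M)^2\rangle+2Q .
\end{align*}
For our Gaussian pair the left sides are $3\nu^2$ and
$\nu^2(1+2r^2)=3\nu^2-2$. Subtracting gives
$Q=2\lambda/(1-\lambda)^2=(\nu^2-1)/2$. Consequently
\begin{align*}
\langle(M-K)^2\rangle=\langle(K+M)^2\rangle-4Q=3\nu^2-2-6Q=1 .
\end{align*}
So $\langle(M-K-1)^2\rangle=0$. Every block has positive weight, and therefore
$[a,a^\dagger]=1$ on $\mathcal D$.

\emph{Step 3: distinct pairs.} Let $i\ne j$. Split the identity $[A_i,A_j]=0$
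according to the factor by which each term changes $p$. This gives
$[a_i,a_j]=0$. If $\lambda_i\ne\lambda_j$, it also gives
$[a_i,a_j^\dagger]=0$. If $\lambda_i=\lambda_j$, it gives
$[a_i,a_j^\dagger]=[a_j,a_i^\dagger]$. In that case Step 2 applies to the
Gaussian pair $(A_i+A_j,B_i+B_j)/\sqrt2$ and shows that these two commutators
sum to zero. In all cases $[a_i,a_j^\dagger]=0$.

\emph{Step 4: Fock space.} Let $\mathcal V\subset\mathcal D$ be the common
kernel of the $a_j$. Within $E_p$, the orthogonal complement of
$\mathcal V\cap E_p$ is spanned by the spaces $a_j^\dagger E_{p/\lambda_j}$. By
induction down the list of eigenvalues, $\mathcal D$ is spanned by the vectors
\begin{align*}
\prod_j\frac{(a_j^\dagger)^{n_j}}{\sqrt{n_j!}}\;v ,
\end{align*}
where only finitely many $n_j$ are nonzero and $v$ runs over an orthonormal
eigenbasis of $\mathcal V$. The commutation relations make these vectors
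orthonormal. If $v\in E_p$, the displayed vector has eigenvalue
$p\prod_j\lambda_j^{n_j}$. So Alice's state is a product of geometric
distributions, with means $(\nu_j-1)/2$, and a faithful state $\tau$ on the
closure of $\mathcal V$. Its entropy is $\sum_j\gamma(r_j)+S(\tau)$. This forces
$S(\tau)=0$, so $\dim\mathcal V=1$.

\emph{Step 5: signal states.} Use the displayed vectors as Alice's Schmidt basis
$e_k$, with partners $f_k$. For every polynomial $g$ in finitely many $A_j$,
\begin{align*}
\Ex\big[g\,\langle f_l,\rho_{\Past}f_k\rangle\big]
=\sqrt{p_kp_l}\,\langle e_k,g\,e_l\rangle .
\end{align*}
By Step 4 the right side is the same for every optimal protocol, the q-machine
included. Polynomials are dense in the $L^2$ space of a Gaussian measure. So,
after identifying the Schmidt bases by an isometry $W$, the conditional mean of
$\rho_{\Past}$ given all the $A_j$ is the q-machine's signal state. That state
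is pure, and a pure state is an average only of copies of itself. \qed

\paragraph*{Proof of Theorem~\ref{thm:maps}}
Put $A=T(X_{-1})/\kappa$ and $B=X_0/\kappa=A+\xi_0$. By the Markov property
$\EE=\I[A:B]$, and the q-machine's states are the coherent states
$(2\pi)^{-1/4}e^{-(y-A)^2/4}$. Write $h$ for differential entropy and $J$ for
Fisher information, and let $\zeta$ be a standard normal independent of $A$. We
claim that, for each fixed $v>0$,
\begin{align}
v\,J(A+\sqrt v\,\zeta)=1-\mmse(\zeta\,|\,A+\sqrt v\,\zeta)\ \longrightarrow\ 0
\qquad(\kappa\to0).
\label{eq:fisher}
\end{align}
The identity holds because the score of $A+\sqrt v\,\zeta$ is the conditional
mean of $-\zeta/\sqrt v$. If $\kappa A$ had a fixed density of finite Fisher
information, the left side would be $O(\kappa^2)$. Such densities are dense in
$L^1$ among all densities. The hypothesis and fact (b) of Lemma~\ref{lem:lsc}
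now give the claim.

\emph{Lower bound.} Take $c_t$ and $v_t$ from Eq.~(\ref{eq:flow}) with $r=1$,
and let $0<t_0<t_1$. Then $v_t=c_t/(1-c_t^2)$. The observations $(U_t,V_t)$ have
a sufficient statistic for $A$ of the form $A+\sqrt{v_t}\,\zeta$. So
$d_t=\mmse(A|U_t,V_t)$ is at most $v_t$, and tends to $v_t$ by
Eq.~(\ref{eq:fisher}). Given $(A,U_t,V_t)$, the variable $B$ is normal with mean
$c_t(A+V_t)$ and variance $c_t$. Hence
\begin{align*}
\Sigma_t=\begin{pmatrix}d_t&c_td_t\\c_td_t&c_t^2d_t+c_t\end{pmatrix}
\ \longrightarrow\ v_t\begin{pmatrix}1&c_t\\c_t&1\end{pmatrix}.
\end{align*}
By Eq.~(\ref{eq:exact}) and dominated convergence, the integral in $\Lambda$
tends to $\gamma(c_{t_0})-\gamma(c_{t_1})$.

By the chain rule, the information terms in $\Lambda$ equal
$\EE-\I[A:B\,|\,U_{t_0},V_{t_0}]$. Since a normal law maximizes entropy at a
given variance,
\begin{align*}
\I[A:B\,|\,U_t,V_t]\le\tfrac12\log(1+c_td_t)\le-\tfrac12\log(1-c_t^2).
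\end{align*}
Proposition~\ref{prop:many} gives $\Cmin\ge\Lambda$ for each $\kappa$, and so
\begin{align*}
\liminf_{\kappa\to0}(\Cmin-\EE)\ge
\gamma(c_{t_0})+\tfrac12\log(1-c_{t_0}^2)-\gamma(c_{t_1}).
\end{align*}
As $t_1\to\infty$ and $t_0\to0$, the right side tends to $\log(e/2)$.

\emph{Upper bound.} Measure the q-machine's average state in the
minimum-uncertainty wave packets of position variance $b>0$. The position
outcome is distributed as $A+\sqrt{1+b}\,\zeta$. The momentum outcome is an
independent normal of variance $(1+1/b)/4$. Wehrl's inequality \cite{Wehrl}
bounds the von Neumann entropy by the differential entropy of these outcomes
minus $\log2\pi$. Since $\EE=h(A+\zeta)-\frac12\log2\pi e$, we get
\begin{align*}
C_q-\EE\le\log\frac e2+\frac12\log\Big(1+\frac1b\Big)
+h(A+\sqrt{1+b}\,\zeta)-h(A+\zeta).
\end{align*}
By de Bruijn's identity the last difference is
$\frac12\int_1^{1+b}J(A+\sqrt v\,\zeta)\,dv$. It tends to zero by
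Eq.~(\ref{eq:fisher}) and the bound $J\le1/v$. Let $\kappa\to0$ and then
$b\to\infty$. As $\Cmin\le C_q$, both limits follow. \qed

\section*{Discussion}

We began by asking how much memory it takes to continue a fluctuating signal.
For a regular Gaussian process the answer is one oscillator for each canonical
correlation, holding entropy $\gamma(r_j)$. Phases, mixed states, and joint
coding of many copies save nothing. When the total is finite, the optimal exact
encoding is unique up to an isometry. In this class the q-machine has the
standing that the $\epsilon$-machine has among classical predictors.

Equation~(\ref{eq:pairsbound}) can also be read as a statement about
entanglement. Giedke \emph{et al.} proved that two-mode squeezed states have the
least entanglement for given Einstein--Podolsky--Rosen correlations
\cite{Giedke}; see Ref.~\cite{Adesso} for recent work on Gaussian entanglement
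of formation. The setting there is a pair of oscillators, constrained in both
position and momentum. Here each party makes one uncharacterized measurement on
a pure state, and only the classical law of the outcomes is prescribed. The
oscillators appear as a conclusion. In the same way, the constant in
Theorem~\ref{thm:maps} is the one by which the entropic uncertainty bound
$\log\pi e$ \cite{BBM} exceeds $\log2\pi$, although a general protocol comes
with no momentum observable.

Several questions remain. Theorem~\ref{thm:min} excludes small errors below the
optimal rate, but does not show that the error must tend to one.
Theorem~\ref{thm:unique} concerns exact optimizers, and says nothing about
nearly optimal ones. Proposition~\ref{prop:many} gives lower bounds for any
process, but we have shown them to be tight only in the cases above. In
particular, we do not know whether $C_q/\Cmin$ is bounded by a universal
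constant over all finite-state processes. If it is, then even where the
q-machine is not minimal, it is never far off.

\end{document}
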